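# Optimal Column-Based Reconstruction of a Single Matrix Across Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guruswami and Sinop showed that $\lfloor ck\rfloor$ columns of any matrix come within a factor $c/(c-1)$ of its best rank-$k$ approximation in squared Frobenius norm, and that about $k/\varepsilon$ columns are needed for a factor $1+\varepsilon$. Their hard matrix changes with $k$. We find the optimal trade-off when the matrix is fixed before $k$. For $c>1$ it is

$$\Lambda(c)=\max_{p>1}\ (p-1)\,c^{1-p}\left(\frac{\pi/p}{\sin(\pi/p)}\right)^{p}.$$

Every matrix admits any factor above $\Lambda(c)$ at a positive fraction of all ranks, and there is an infinite matrix of finite Frobenius norm whose optimal factor converges to $\Lambda(c)$. In this sense $k/\varepsilon$ improves to $k/(e\varepsilon)$ as $\varepsilon\to0$, and no further. We also prove that the error of the best $k$ columns, summed over all $k$, is at most $\pi^2/4$ times the corresponding sum for the SVD, and that this constant is optimal. Finally, we construct infinite matrices on which the best $k$ columns lose a factor $k^{\theta}$ at every large $k$, for any $\theta<1/2$ over the reals and for $\theta=0.54$ over the complex numbers.

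## 1 Introduction

Let $X$ be a real or complex matrix with squared singular values $\sigma_1\ge\sigma_2\ge\cdots$. We allow countably many rows and columns, and always assume $\|X\|_F<\infty$. The errors of the best rank-$k$ approximation and of the best $r$ columns are

$$T_k(X)=\sum_{i>k}\sigma_i,\qquad E_r(X)=\inf_{|C|\le r}\|X_C^\perp X\|_F^2 .$$

Here $X_C^\perp$ projects onto the orthogonal complement of the columns indexed by $C$. Guruswami and Sinop [11] proved that

$$E_r(X)\le\frac{r+1}{r+1-k}\,T_k(X)\qquad\text{for all } r\ge k. \tag{1.1}$$

For each pair $(k,r)$ they also gave matrices with ratio approaching $1+k/r$. Thus, for small $\varepsilon$, a ratio of $1+\varepsilon$ costs about $k/\varepsilon$ columns.

The quantifiers in these two results differ. The upper bound holds at all ranks of one matrix, whereas the lower bound uses a matrix with a spectral gap placed exactly at $k$. In applications the data matrix or kernel usually comes first, and the rank is a parameter to be varied. We ask how close to (1.1) a single matrix can remain as $k$ grows.

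For $p>1$ and $c>1$, put

$$B_p=\int_0^\infty\frac{dt}{1+t^p}=\frac{\pi/p}{\sin(\pi/p)},\qquad \Lambda(c)=\max_{p>1}\ (p-1)B_p^p\,c^{1-p}.$$

Our first theorem answers the question when $r$ is proportional to $k$.

THEOREM 1.1. *Fix $c>1$.*

*(a) For every $\delta>0$ there are $\eta>0$ and $K_0$, depending only on $c$ and $\delta$, with the following property. For every matrix $X$ and every integer $K\ge K_0$, at least $\eta K$ of the ranks $k\in\{1,\dots,K\}$ satisfy*

$$E_{\lfloor ck\rfloor}(X)\le(\Lambda(c)+\delta)\,T_k(X).$$

*(b) There is an infinite real matrix $X$ with $\lim_{k\to\infty}E_{\lfloor ck\rfloor}(X)/T_k(X)=\Lambda(c)$.*

Numerically $\Lambda(2)\approx1.33$, which is below both the upper bound $2$ and the lower bound $3/2$ of [11]. At the two ends of the range,

$$\Lambda(c)=1+\frac{1+o(1)}{ec}\quad(c\to\infty),\qquad \Lambda(c)=\frac{1+o(1)}{e(c-1)}\quad(c\to1). \tag{1.2}$$

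Let $c_\varepsilon$ solve $\Lambda(c_\varepsilon)=1+\varepsilon$, so that $c_\varepsilon\sim1/(e\varepsilon)$ as $\varepsilon\to0$. If $c>c_\varepsilon$, then $\lfloor ck\rfloor$ columns give ratio $1+\varepsilon$ at a positive fraction of the ranks of every matrix. If $1<c<c_\varepsilon$, there is one matrix on which they fail at every large rank.

Our second theorem is non-asymptotic and uses no extra columns. After summing over the rank, the factor $k+1$ in (1.1) becomes a constant, which we determine.

THEOREM 1.2. *Every matrix $X$ satisfies*

$$\sum_{k\ge0}E_k(X)\le\frac{\pi^2}{4}\sum_{k\ge0}T_k(X).$$

*No smaller constant works for all finite real matrices.*

Both upper bounds hold for the expected error of volume sampling. For finite real matrices, the columns can therefore be found by the deterministic algorithm of [7], as in [11].

The sums in Theorem 1.2 give little weight to ranks where the error is small. Our third theorem shows that the ratio itself can be polynomially large at all large ranks together.

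THEOREM 1.3. *Fix an integer $s\ge0$ and $0<\theta<1/2$. There is a real matrix $X$ of infinite rank such that*

$$E_{k+s}(X)\ge k^{\theta}\,T_k(X)\qquad\text{for all sufficiently large }k.$$

*For complex matrices the same holds for every $0<\theta<\log6/\log27=0.5436\ldots$*

We have no matching upper bound for Theorem 1.3. By (1.1) the exponent cannot exceed $1$.

**1.1 Relation to previous work** Deshpande, Rademacher, Vempala and Wang [8] introduced volume sampling and showed that $k+1$ is the optimal ratio for a given $r=k$. The block-diagonal example behind the bound $1+k/r$ is due to Deshpande and Vempala [9], and was analyzed for the full column span in [3, 11]. Each of these examples is built for one rank.

The closest earlier work is by Dereziński, Khanna and Mahoney [5]. Given ranks $k_1<k_2<\dots<k_t$, they construct one matrix with ratio nearly $k_i-k_{i-1}$ at $r=k=k_i$. This produces isolated peaks, but gives no information when the ranks are consecutive. Theorem 1.3 shows that the ratio need not return to a constant between peaks. Figure 1 compares these results.

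| Paper | Ranks | Columns | Upper bound | Lower bound |
|---|---|---|---|---|
| [8] | one given $k$ | $k$ | $k+1$ | $k+1$ |
| [11] | one given $k$ | $ck$ | $c/(c-1)$ | $1+1/c$ |
| [5] | given $k_1<\dots<k_t$ | $k_i$ | depends on spectrum | $k_i-k_{i-1}$ |
| Theorem 1.1 | $\liminf$ over $k$ | $ck$ | $\Lambda(c)$ | $\Lambda(c)$ |
| Theorem 1.2 | errors summed over $k$ | $k$ | $\pi^2/4$ | $\pi^2/4$ |
| Theorem 1.3 | every large $k$ | $k$ | $k+1$, by [8] | $k^{0.49}$ real, $k^{0.54}$ complex |

Figure 1: Approximation ratios in squared Frobenius norm.

Upper bounds under assumptions on the spectral decay appear in [2, 5]. For $\sigma_i=i^{-p}$, the expression $B_p^pr^{1-p}$ occurs in [6] as the approximate error of a random sketch. Our upper bounds assume nothing about the spectrum, and our lower bounds apply to every choice of columns.

**1.2 Our Techniques** The proof of (1.1) bounds a ratio of symmetric functions by comparing the spectrum with a two-level sequence. No spectrum looks like that sequence at every rank. We show that any long range of difficult ranks contains one around which the tails $T_j$ lie below a power law. This is the method of Pólya peaks from the theory of entire functions; see [10]. For Theorem 1.2 we use the concavity theorem of Marcus and Lopes [13] to linearize at $\sigma_i=i^{-2}$, where all symmetric functions are explicit. These arguments are in Sections 3 and 4.

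The matching lower bounds, in Section 5, start from randomly rotated blocks. Concentration of measure controls all column subsets of a finite block, but a block is useful only over a finite range of ranks. We therefore distribute the spectrum over many overlapping blocks, so that at every scale only a vanishing fraction of it lies in blocks that are starting or ending.

Section 6 proves Theorem 1.3 using Kronecker powers of small Fourier matrices. Their difficulty at rank $k$ is a product over the digits of $k$. This parallels the partial distances of polar codes [1, 12], and our exponent $\log(q!)/(q\log q)$ is that of the Reed–Solomon kernels in [15]. Interleaving shifted copies turns hardness at most ranks into hardness at all large ranks.

## 2 Preliminaries and Notation

The *error* of a column set $C$ is $\|X_C^\perp X\|_F^2=\min_B\|X-X_CB\|_F^2$. Deleting rows of $X$ cannot increase it. For a block-diagonal matrix it is the sum of the errors in the blocks.

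For a summable nonnegative sequence $\sigma$, let $\mathbb S_r(\sigma)$ be its $r$th elementary symmetric function, with $\mathbb S_0=1$ and $\mathbb S_{-1}=0$. If $\sigma$ has more than $r$ positive terms, put

$$x_r=\frac{\mathbb S_{r+1}(\sigma)}{\mathbb S_r(\sigma)},\qquad Z_r(\sigma)=(r+1)x_r.$$

Otherwise put $Z_r(\sigma)=0$. When $\sigma$ is the spectrum of $X$, volume sampling [8] gives

$$E_r(X)\le Z_r(\sigma). \tag{2.1}$$

We recall the argument, which also covers infinite and complex matrices. We may assume that the rank exceeds $r$. Let $d(C)=\det(X_C^*X_C)$. Taking the trace of the $r$th exterior power of $X^*X$ gives $\sum_{|C|=r}d(C)=\mathbb S_r(\sigma)$. Also $d(C)\|X_C^\perp X\|_F^2=\sum_{i\notin C}d(C\cup\{i\})$. Hence $Z_r$ is the mean error when $C$ has probability proportional to $d(C)$.

We estimate $Z_r$ through the function

$$D(x)=\sum_i\frac{\sigma_i}{\sigma_i+x}\qquad(x>0).$$

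Write $P_j(i)=\sigma_i\,\mathbb S_{j-1}(\sigma\setminus i)/\mathbb S_j(\sigma)$, where $\sigma\setminus i$ omits the $i$th term. Then $\sum_iP_j(i)=j$. The next lemma is a form of Darroch's theorem on the mode of a sum of Bernoulli variables [4].

LEMMA 2.1. *If $\sigma$ has more than $r$ positive terms, then*

$$P_r(i)\le\frac{\sigma_i}{\sigma_i+x_r}\le P_{r+1}(i)\quad\text{for all }i,\qquad\text{and}\qquad r\le D(x_r)\le r+1.$$

*For any $\sigma$ and $x>0$, $D(x)\le r$ implies $Z_r\le(r+1)x$, and $D(x)\ge r+1$ implies $Z_r\ge(r+1)x$.*

*Proof.* Let $a_j=\mathbb S_j(\sigma\setminus i)$, so that $\mathbb S_j(\sigma)=a_j+\sigma_ia_{j-1}$. For $\sigma_i>0$, clearing denominators reduces each of the first two inequalities to $a_{r-1}a_{r+1}\le a_r^2$. This follows from Newton's inequalities, with a limit for infinite sequences. Summing over $i$ gives the bounds on $D(x_r)$. The implications follow because $D$ is strictly decreasing. If $\sigma$ has at most $r$ positive terms, the first implication is trivial and the second is vacuous. ∎

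OBSERVATION 2.1. *The maximum defining $\Lambda(c)$ is attained and exceeds $1$. The function $\Lambda$ is continuous, strictly decreasing, and satisfies (1.2).*

*Proof.* Put $a=p-1$. Since $\sin(\pi/p)=\sin(\pi a/p)$, we have

$$\log\big(aB_p^pc^{-a}\big)=a\log\frac1{ac}+O(a^2)\qquad(0<a\le1).$$

For $p\ge2$ the quantity $B_p^p$ is bounded, and it tends to $1$ as $p\to\infty$. So $aB_p^pc^{-a}$ tends to $1$ from above as $a\to0$, and to $0$ as $a\to\infty$. This gives attainment, $\Lambda>1$, and strict monotonicity. Continuity holds because $\log\Lambda$ is convex in $\log c$.

For large $c$, only $a=O(1/c)$ gives a value above $1$, and $\max_a a\log(1/(ac))=1/(ec)$. As $c\to1$, the maximizing $a$ tends to infinity, and $\max_a ac^{-a}=1/(e\log c)$. ∎

## 3 Bounds on ratios of symmetric functions

In this section $\sigma$ is nonnegative, nonincreasing and summable, and $T_k=\sum_{i>k}\sigma_i$.

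LEMMA 3.1. *For $c>1$ and $\lambda>\Lambda(c)$ there is $L=L(c,\lambda)$ such that, for every $\sigma$ and every real $K\ge1$, some integer $k\in[K,LK]$ satisfies $Z_{\lfloor ck\rfloor}\le\lambda T_k$.*

*Proof.* Suppose not. For each positive integer $W$, take a counterexample with $L=e^{2W}$ and keep the upper part of its interval. This gives $\sigma$ and $K\ge e^W$ such that

$$Z_{\lfloor ck\rfloor}>\lambda T_k\qquad\text{for all integers }k\in I=[K,e^WK]. \tag{3.1}$$

For such $k$, the sequence has more than $\lfloor ck\rfloor$ positive terms, so $T_k>0$. All limits below are taken as $W\to\infty$.

*The tails cannot fall quickly.* Let $\beta=(1+c)/2$, and define $\alpha>0$ by $\beta^\alpha=3c/(c-1)$. For $k\in I$, put $r=\lfloor ck\rfloor$ and $j=\lfloor\beta k\rfloor$. Lemma 2.1 gives $r\le D(x_r)\le j+T_j/x_r$. Thus, for large $W$, we have $Z_r\le\frac{r+1}{r-j}T_j\le\beta^\alpha T_j$. By (3.1) and $\lambda>1$,

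$$T_{\lfloor\beta k\rfloor}\ge\beta^{-\alpha}T_k\qquad(k\in I). \tag{3.2}$$

*Choosing a peak.* Let

$$\psi(u)=(\alpha+1)u-\frac{(\alpha+2)u^2}{2W}.$$

From now on, let $k$ be an integer in $I$ that maximizes $T_k\exp\psi(\log(k/K))$. Along a subsequence, $\psi'(\log(k/K))$ converges to some $a\in[-1,\alpha+1]$. Equivalently,

$$\frac{\log(k/K)}{W}\to\frac{\alpha+1-a}{\alpha+2}. \tag{3.3}$$

Since $\psi''\to0$, maximality gives, for each fixed $t>0$,

$$T_{\lfloor tk\rfloor}\le(1+o(1))\,t^{-a}T_k\qquad\text{provided }\lfloor tk\rfloor\in I. \tag{3.4}$$

If $a>\alpha$, then (3.3) puts $\lfloor\beta k\rfloor$ in $I$, and (3.4) contradicts (3.2). If $a<0$, then $\lfloor k/2\rfloor\in I$, and (3.4) contradicts $T_{\lfloor k/2\rfloor}\ge T_k$. Hence $0\le a\le\alpha$. The limit in (3.3) now lies in $(0,1)$, so (3.4) holds for every fixed $t>0$.

*Comparing with a power law.* Let $\mu$ be the probability measure on $(0,\infty)$ with density $2y/(1+y)^3$. Direct integration gives

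$$\int\frac{d\mu(y)}y=1,\qquad\int\min\{1,z/y\}\,d\mu(y)=\frac z{1+z}\quad(z\ge0). \tag{3.5}$$

Fix $\lambda'\in(\Lambda(c),\lambda)$, and put $\xi=\lambda'/c$ and $x=\xi T_k/k$. Then $D(x)/k=\int g\,d\mu$, where

$$g(y)=\frac1k\sum_i\min\Big\{1,\frac{\sigma_i}{xy}\Big\}\le t+\frac{T_{\lfloor tk\rfloor}}{\xi yT_k}\qquad\text{for every }t>0.$$

The choice $t=1$ gives the integrable majorant $1+1/(\xi y)$. By (3.4) and the reverse Fatou lemma,

$$\limsup\frac{D(x)}k\le\int\inf_{t>0}\Big(t+\frac{t^{-a}}{\xi y}\Big)\,d\mu(y). \tag{3.6}$$

If $a=0$, the right side is $1/\xi=c/\lambda'<c$. If $a>0$, put $p=a+1$. The infimum in (3.6) then equals $\int_0^\infty\min\{1,at^{-p}/(\xi y)\}\,dt$. By (3.5), the right side of (3.6) is

$$\int_0^\infty\frac{dt}{1+(\xi/a)t^p}=B_p\Big(\frac{ac}{\lambda'}\Big)^{1/p}<c,$$

where the inequality is $aB_p^pc^{1-p}\le\Lambda(c)<\lambda'$.

In both cases $D(x)\le\lfloor ck\rfloor$ for large $W$. Lemma 2.1 gives $Z_{\lfloor ck\rfloor}\le(ck+1)x=(\lambda'+o(1))T_k$, contradicting (3.1). ∎

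LEMMA 3.2. $\ \sum_{r\ge0}Z_r(\sigma)\le\frac{\pi^2}4\sum_{i\ge1}i\,\sigma_i$.

*Proof.* Let $\sigma_i^*=i^{-2}$. In this proof, $x_r$ and $P_r(i)$ refer to $\sigma^*$, and $Z_r^*=Z_r(\sigma^*)$. The product formula for $\sinh(\pi z)/(\pi z)$ gives $\mathbb S_r(\sigma^*)=\pi^{2r}/(2r+1)!$. Therefore

$$x_r=\frac{\pi^2}{(2r+2)(2r+3)},\qquad Z_r^*=\frac{\pi^2}{2(2r+3)}.$$

The theorem of Marcus and Lopes [13] states that $\mathbb S_{r+1}/\mathbb S_r$ is superadditive on positive vectors of any finite length greater than $r$. By taking limits, this extends to summable nonnegative sequences with more than $r$ positive terms. For such $\sigma$ and $t>0$, we get $Z_r(\sigma^*+t\sigma)\ge Z_r^*+tZ_r(\sigma)$. Differentiating at $t=0$ yields

$$Z_r(\sigma)\le\sum_i\sigma_i\,\frac{Z_r^*\,(P_{r+1}(i)-P_r(i))}{\sigma_i^*}.$$

The coefficients are nonnegative by Lemma 2.1, so this also holds when $Z_r(\sigma)=0$.

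It remains to bound the coefficient $w_i$ of $\sigma_i$ after summing over $r$. The definitions give $P_0(i)=0$ and $P_r(i)/\sigma_i^*=(1-P_{r-1}(i))/x_{r-1}$ for $r\ge1$. Since $Z_r^*\to0$, summation by parts gives

$$w_i=\sum_{r\ge1}\frac{P_r(i)}{\sigma_i^*}\,(Z_{r-1}^*-Z_r^*)=\sum_{r\ge1}(1-P_{r-1}(i))\,\frac{2r}{2r+3}.$$

The first term is $2/5$. Put $b=\pi i/2$. For $j\ge1$, Lemma 2.1 gives

$$1-P_j(i)\le\frac{x_{j-1}}{\sigma_i^*+x_{j-1}}\le\frac1{1+j^2/b^2}.$$

By the partial fraction expansion of $\coth$,

$$w_i\le\frac25+\frac{\pi b\coth(\pi b)-1}2=\frac{\pi^2i}4-\frac1{10}+\frac{\pi b}{e^{2\pi b}-1}.$$

The last term is below $1/1000$, since $\pi b\ge\pi^2/2$. ∎

## 4 Bounds on column reconstruction

*Proof of Theorem 1.1(a).* By continuity, choose $c'\in(1,c)$ with $\Lambda(c')<\lambda:=\Lambda(c)+\delta$. Let $L=L(c',\lambda)$ and $K_0=L$. For $K\ge K_0$, Lemma 3.1 supplies $k_0\in[K/L,K]$ with $Z_{\lfloor c'k_0\rfloor}\le\lambda T_{k_0}$.

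The sequence $Z_r$ is nonincreasing, because Newton's inequalities make $r!\,\mathbb S_r$ log-concave. So by (2.1), every integer $k\in[c'k_0/c,k_0]$ satisfies

$$E_{\lfloor ck\rfloor}\le Z_{\lfloor ck\rfloor}\le Z_{\lfloor c'k_0\rfloor}\le\lambda T_{k_0}\le\lambda T_k.$$

There are at least $(1-c'/c)K/L$ such integers. ∎

*Proof of the inequality in Theorem 1.2.* Combine (2.1), Lemma 3.2, and the identity $\sum_{k\ge0}T_k=\sum_ii\sigma_i$. ∎

## 5 Lower bound for proportional oversampling

For each $p>1$ we construct one matrix with spectrum $i^{-p}$ on which (2.1) is asymptotically an equality as $r\to\infty$. We begin with a finite block.

OBSERVATION 5.1. *Let $Y=\Delta^{1/2}U$, where $\Delta$ is a positive diagonal matrix and $U$ is a finite real matrix with orthonormal rows. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the columns of $U_C$. Then*

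$$\|Y_C^\perp Y\|_F^2=\mathsf{Tr}\big((Q^T\Delta^{-1}Q)^{-1}\big).$$

*Proof.* We have $Y_C^\perp=\Delta^{-1/2}Q(Q^T\Delta^{-1}Q)^{-1}Q^T\Delta^{-1/2}$ and $YY^T=\Delta$. ∎

We use concentration of measure on the rotation group [14, Chapter 5]. There is an absolute constant $c_0>0$ such that, for $N\ge3$, every function $f$ on $SO(N)$ that is $\ell$-Lipschitz in Frobenius norm satisfies $\Pr[|f-\mathbb Ef|\ge t]\le2\exp(-c_0Nt^2/\ell^2)$ under Haar measure.

LEMMA 5.1. *For $\kappa\ge1$ and $\eta>0$ there is $c_1>0$ such that the following holds for all sufficiently large $N$. Let $\Delta=\mathrm{diag}(\tau_1,\dots,\tau_N)$ be positive with $\tau_{\max}/\tau_{\min}\le\kappa$, and let $1\le j<N$. If $Q$ is an orthonormal basis of a uniformly random $(N-j)$-dimensional subspace of $\mathbb R^N$, then*

$$\Pr\Big[\mathsf{Tr}\big((Q^T\Delta^{-1}Q)^{-1}\big)<Z_j(\tau)-\eta N\tau_{\max}\Big]\le e^{-c_1N^2}.$$

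*Proof.* Scale so that $\tau_{\max}=1$. Take $Q$ to be the last $N-j$ columns of a Haar matrix $O\in SO(N)$. Put $G=Q^T\Delta^{-1}Q$ and $f=\mathsf{Tr}(G^{-1})$. Since $I\preceq G\preceq\kappa I$, we have $0\le f\le N$ and $1\le\det G\le\kappa^N$. For two choices $O$ and $O'$,

$$|f-f'|=\big|\mathsf{Tr}\big(G^{-1}(G'-G)G'^{-1}\big)\big|\le\sqrt N\,\|G-G'\|_F\le2\kappa\sqrt N\,\|O-O'\|_F.$$

Hence, for some $c_2=c_2(\kappa,\eta)>0$,

$$\Pr\big[|f-\mathbb Ef|\ge\eta N/3\big]\le2e^{-c_2N^2}. \tag{5.1}$$

All principal minors of $O^T\Delta^{-1}O$ of a given order $m$ have the same distribution. Their common mean is therefore $\mathbb S_m(1/\tau)/\binom Nm$. Now $\det G$ is one minor of order $N-j$, and $f\det G$ is a sum of $N-j$ minors of order $N-j-1$. Using $\mathbb S_m(1/\tau)=\mathbb S_{N-m}(\tau)/\prod_i\tau_i$, we obtain

$$Z_j(\tau)=\frac{\mathbb E[f\det G]}{\mathbb E[\det G]}\le\mathbb Ef+\frac{\eta N}3+2N\kappa^Ne^{-c_2N^2}.$$

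For large $N$ this is at most $\mathbb Ef+2\eta N/3$. A second use of (5.1) finishes the proof. ∎

DEFINITION 5.1. Number the nodes of the infinite binary tree so that $1$ is the root and $v$ has children $2v$ and $2v+1$. Give node $v$ a residue class $\mathcal R_v$ of modulus $J_v=2^{\lfloor\log_2v\rfloor}$, with $\mathcal R_1=\mathbb Z$ and with each class split between the two children. Put $n_0=0$ and $n_v=2^{v^2}$ for $v\ge1$, and let

$$I_v=\{i\in\mathcal R_v:\ n_{\lfloor v/2\rfloor}<i\le n_v\}.$$

By induction on $u$, the classes $\mathcal R_u,\dots,\mathcal R_{2u-1}$ partition $\mathbb Z$. For $n_{u-1}<i\le n_u$, the condition $n_{\lfloor v/2\rfloor}<i\le n_v$ holds exactly when $u\le v\le2u-1$. So the sets $I_v$ partition the positive integers.

Let $U_v$ be independent Haar orthogonal matrices with rows and columns indexed by $I_v$, and set

$$X^{(p)}=\mathrm{diag}(i^{-p/2})_{i\ge1}\cdot\bigoplus_vU_v.$$

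Its squared singular values are exactly $i^{-p}$.

LEMMA 5.2. *Fix $p>1$. Almost surely, for every $\delta\in(0,1/3)$ there are $M$ and $r_0$ with the following property. If $r\ge r_0$ and $Mr\le R\le\infty$, then the matrix $Y$ formed by the first $R$ rows of $X^{(p)}$ satisfies*

$$E_r(Y)\ge(1-3\delta)\,B_p^p\,r^{1-p}.$$

*Proof.* It suffices to treat one rational $\delta$ at a time. The constant $M\ge2$ is chosen below.

Given $r$, define $u$ by $2^{u^2-u}\le r<2^{u^2+u}$. For large $r$, the interval $(r/M,Mr]$ lies inside $(n_{u-1},n_{u+1}]$. Hence, for $u<v<2u$, the set

$$A_v=\mathcal R_v\cap(r/M,Mr]$$

is contained in $I_v$. Delete all rows outside these sets $A_v$, which cannot increase any error. Note that $J_v\le2u=O(\sqrt{\log r})$ and $\log|I_v|=O(\log r)$.

*One subset of one block.* Fix $v$ with $u<v<2u$. Write $J=J_v$, $N=|A_v|$ and $\tau=(i^{-p})_{i\in A_v}$. For large $r$ we have $r/J\le N\le2Mr/J$. Put $y_0=p^{-1/(p-1)}$ and $y_1=p/(p-1)$. Consider a set $C\subseteq I_v$ of size $j=yr/J$, with $y\in[y_0/2,y_1]$.

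Let $\xi=(1-\delta)(B_p/y)^p$. Comparing a decreasing sum with an integral, the function $D$ of the sequence $\tau$ satisfies

$$D(\xi r^{-p})=\sum_{i\in A_v}\frac1{1+\xi(i/r)^p}\ge\frac rJ\int_{1/M}^M\frac{dt}{1+\xi t^p}-1.$$

As $M\to\infty$, the integral tends to $(1-\delta)^{-1/p}y$, uniformly for $y\in[y_0/2,y_1]$. So we can fix $M=M(p,\delta)$ such that $D(\xi r^{-p})\ge j+1$ for all large $r$. In particular $N>j$, and Lemma 2.1 gives

$$Z_j(\tau)\ge j\,\xi r^{-p}=(1-\delta)B_p^p\,\frac{r^{1-p}}J\,y^{1-p}.$$

By invariance of Haar measure, the columns of $U_v$ in $C$, restricted to $A_v$, span a uniformly random $j$-dimensional subspace. Also $N\tau_{\max}\le2M^{p+1}r^{1-p}/J$. Apply Observation 5.1 and Lemma 5.1 with $\kappa=M^{2p}$ and a sufficiently small constant $\eta=\eta(p,\delta)$. Except with probability $\exp(-c_1(r/J)^2)$, the error of $C$ in this block is at least

$$(1-2\delta)B_p^p\,\frac{r^{1-p}}J\,y^{1-p}. \tag{5.2}$$

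*All subsets at all scales.* For each $v$ there are $\exp(O((r/J)\log r))$ such sets $C$. There are fewer than $u$ choices of $v$, and $r/J=\Omega(r/\sqrt{\log r})$. The total failure probability is therefore summable over $r$. By the Borel–Cantelli lemma, almost surely (5.2) holds for all these $v$ and $C$ once $r$ is large.

It follows that every $C\subseteq I_v$, whatever its size $yr/J$, has error at least

$$(1-2\delta)B_p^p\,\frac{r^{1-p}}J\,\big(p-(p-1)y\big). \tag{5.3}$$

For $y\in[y_0/2,y_1]$, this is the tangent line bound for $y^{1-p}$ at $y=1$. For $y>y_1$ the expression is negative. For $y<y_0/2$, enlarge $C$ until $y\in[y_0/2,y_0]$, where $y^{1-p}\ge p$.

*Adding the blocks.* Let $C$ be any set of at most $r$ columns. We have $\sum_{u<v<2u}1/J_v=1-1/J_u$. Summing (5.3) over the sets $C\cap I_v$, the error of $C$ is at least

$$(1-2\delta)B_p^pr^{1-p}\sum_{u<v<2u}\Big(\frac p{J_v}-\frac{(p-1)|C\cap I_v|}r\Big)\ge(1-2\delta)B_p^pr^{1-p}\Big(1-\frac p{J_u}\Big).$$

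Since $J_u\to\infty$, the lemma follows. ∎

*Proof of Theorem 1.1(b).* Let $p$ attain $\Lambda(c)$, and fix an outcome $X=X^{(p)}$ satisfying Lemma 5.2. For $\sigma_i=i^{-p}$ we have $D(x)\le B_px^{-1/p}$. By (2.1) and Lemma 2.1, $E_r\le(r+1)(B_p/r)^p$. Together with Lemma 5.2, this gives $E_r\sim B_p^pr^{1-p}$. Since $T_k\sim k^{1-p}/(p-1)$, the ratio $E_{\lfloor ck\rfloor}/T_k$ tends to $(p-1)B_p^pc^{1-p}=\Lambda(c)$. ∎

The first $R$ rows of $X^{(p)}$ have finitely many nonzero columns. So for each $\delta>0$, Lemma 5.2 also gives finite matrices with ratio at least $\Lambda(c)-\delta$ at all ranks $k_0\le k\le K$, where $K$ is arbitrary and $k_0$ does not depend on $K$.

*Proof of optimality in Theorem 1.2.* Let $Y$ consist of the first $R$ rows of $X^{(2)}$, with zero columns removed. Then $\sum_kT_k(Y)=\sum_{i\le R}1/i=\log R+O(1)$. Since $B_2^2=\pi^2/4$, Lemma 5.2 gives

$$\sum_rE_r(Y)\ge(1-3\delta)\frac{\pi^2}4\sum_{r_0\le r\le R/M}\frac1r=(1-3\delta)\frac{\pi^2}4\log R-O(1).$$

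Let $R\to\infty$ and then $\delta\to0$. ∎

## 6 Lower bound for bounded oversampling

In this section $U$ is a finite unitary matrix, or a direct sum of finite unitary matrices on consecutive indices. Its rows are $u_0,u_1,\dots$, and $V_a(U)$ is the span of $u_0,\dots,u_{a-1}$.

DEFINITION 6.1. A set of coordinates *determines* a subspace if no nonzero vector of the subspace vanishes on it. Let $R_a(U)$ be the minimum of $\|w\|^2$ over all $w\in u_a+V_a(U)$ whose zero set determines $V_a(U)$.

In a direct sum, $R_a$ is at least the corresponding value for the block containing row $a$. This follows by restricting $w$ to that block.

LEMMA 6.1. *Let $Y=\mathrm{diag}(\sqrt{\tau_i})\,U$, where $\tau_0\ge\tau_1\ge\dots>0$ is summable. For $a\ge1$,*

$$E_a(Y)\ge\tfrac12\min\{R_a(U)\,\tau_a,\ \tau_{a-1}\}.$$

*Proof.* Let $|C|\le a$. Suppose a nonzero finite combination $w=\sum_ic_iu_i$ vanishes on $C$. The row vector $z=(c_i/\sqrt{\tau_i})_i$ satisfies $zY=w$ and $zY_C=0$. So the error of $C$ is at least $\|w\|^2/\|z\|^2$.

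If $C$ does not determine $V_a(U)$, take such a $w$ in $V_a(U)$. The error is then at least $\tau_{a-1}$.

Otherwise $|C|=a$, and some $w\in u_a+V_a(U)$ vanishes on $C$. Then $\|w\|^2\ge R_a(U)$ and $\|z\|^2\le1/\tau_a+\|w\|^2/\tau_{a-1}$, which gives the bound. ∎

LEMMA 6.2. *Let $U$ and $U'$ be finite unitary matrices, with $U'$ of order $n$. Order the rows of $U\otimes U'$ lexicographically. Then, for $0\le b<n$,*

$$R_{an+b}(U\otimes U')\ge R_a(U)\,R_b(U').$$

*Proof.* Let $\mathbb F$ be the scalar field. The span of the preceding rows is

$$V=V_a(U)\otimes\mathbb F^n+u_a\otimes V_b(U').$$

Let $w\in u_a\otimes u'_b+V$ have a zero set that determines $V$. Write $w=\sum_yw_y\otimes e_y$. There is $g\in u'_b+V_b(U')$ with $w_y\in g(y)u_a+V_a(U)$ for every $y$.

Since $V_a(U)\otimes e_y\subseteq V$, the zero set of $w_y$ determines $V_a(U)$. Hence $\|w_y\|^2\ge|g(y)|^2R_a(U)$, and so $\|w\|^2\ge R_a(U)\|g\|^2$.

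It remains to show that the zero set of $g$ determines $V_b(U')$. Suppose $h\in V_b(U')$ vanishes wherever $g$ does. Then

$$\sum_{y:\,g(y)\ne0}\frac{h(y)}{g(y)}\,w_y\otimes e_y\ \in\ u_a\otimes h+V_a(U)\otimes\mathbb F^n\ \subseteq\ V.$$

This vector vanishes wherever $w$ does, so it is zero. Therefore $h=0$. ∎

For $q\in\{2,3\}$, let $F_q=q^{-1/2}(e^{2\pi\mathrm i\,ax/q})_{0\le a,x<q}$. The matrix $F_2$ is real.

OBSERVATION 6.1. *$R_a(F_q)=a+1$ for $0\le a<q$. Consequently, if $0\le a<q^d$ has base-$q$ digits $a_1,\dots,a_d$, then $R_a(F_q^{\otimes d})\ge\prod_j(a_j+1)$.*

*Proof.* The case $a=0$ is immediate. If $u_1+zu_0$ has a zero, then $|z|=1$, so its squared norm is $2$. For $q=3$ and $a=2$, the vector $w$ has only one nonzero entry and $\langle w,u_2\rangle=1$, so $\|w\|^2=3$. Now apply Lemma 6.2. ∎

Put $\theta_q=\log(q!)/(q\log q)$, so that $\theta_2=1/2$ and $\theta_3=\log6/\log27$. For uniformly random $a$, the variables $\log_q(a_j+1)$ are independent, lie in $[0,1]$, and have mean $\theta_q$. Hoeffding's inequality gives

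$$\Pr_a\big[R_a(F_q^{\otimes d})<q^{(\theta_q-\delta)d}\big]\le e^{-2\delta^2d}. \tag{6.1}$$

*Proof of Theorem 1.3.* Take $q=2$ in the real case and $q=3$ in the complex case. Put $\gamma=(\theta_q-\theta)/3$, and choose $\delta\in(0,1/2]$ with $(\theta_q-\delta)/(1+\delta)>\theta+2\gamma$. Let $b=\lceil2/\delta^2\rceil$, and fix an integer $L>(2b+s)/\gamma$.

*Construction.* For each $\ell\in\{1,\dots,L\}$ we build a block-diagonal unitary matrix $U^{(\ell)}$ on positions $t=0,1,2,\dots$, and call it a *track*. For $d\ge1$, epoch $d$ of this track consists of the positions with

$$q^{(1+\delta)(d+\ell/L)}\le t<q^{(1+\delta)(d+1+\ell/L)}.$$

Independently for each track and epoch, choose a uniform residue modulo $q^d$. Place a copy of $F_q^{\otimes d}$ on every run of $q^d$ consecutive positions that starts at this residue and lies inside the epoch. Every remaining position gets the $1\times1$ block $(1)$.

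Let $\sigma_i=(i!)^{-1/L}$. Multiply row $t$ of track $\ell$ by $\sqrt{\sigma_{Lt+\ell}}$, and let $X$ be the direct sum of the scaled tracks. Its spectrum is $\sigma$. For each fixed integer $h$, as $k\to\infty$,

$$T_k\sim\sigma_{k+1},\qquad\sigma_{k+h}\sim k^{-(h-1)/L}\,\sigma_{k+1}. \tag{6.2}$$

*Few tracks are easy at any rank.* Given $k$, the indices $k+1,\dots,k+L$ lie in distinct tracks. Let $t_h$ be the position of index $k+h$ in its track. Then $\sum_{h=1}^Lt_h=k$ and $t_h=k/L+O(1)$. Call this track *good* if both $R_{t_h-1}$ and $R_{t_h}$ are at least $k^{\theta+2\gamma}$, and *bad* otherwise.

The epochs containing these positions have $d=\log_q(k)/(1+\delta)+O(1)$, so $q^d=o(k)$. The epoch endpoints of all tracks together form a geometric progression with a fixed ratio greater than $1$. Hence, for large $k$, at most one track has one of its two positions within $q^d$ of an endpoint.

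In every other track, each of the two positions is a uniformly random row of a copy of $F_q^{\otimes d}$. By (6.1) and the choice of $\delta$, such a track is bad with probability at most $2k^{-\delta^2}$ for large $k$. The tracks are independent. So more than $b$ tracks are bad with probability at most $2^L(2k^{-\delta^2})^b=O(k^{-2})$. By the Borel–Cantelli lemma, we can fix an outcome with at most $b$ bad tracks for every large $k$.

*Counting columns.* Let $k$ be large, and let $C$ have error at most $k^\theta T_k$. Let $j_h$ be the number of columns of $C$ in the track of index $k+h$. Using (6.2), we exclude three cases.

1. Suppose $j_h\le t_h-2$. Even the best approximation of that rank to the track has error at least $\sigma_{k+h-2L}=\Omega(k\,T_k)$.
2. Suppose the track is good and $j_h\le t_h-1$. By Lemma 6.1, the error is at least $\frac12\min\{k^{\theta+2\gamma}\sigma_{k+h-L},\ \sigma_{k+h-2L}\}=\Omega(k^{\theta+2\gamma}T_k)$.
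3. Suppose the track is good, $h-1\le\gamma L$, and $j_h\le t_h$. By Lemma 6.1 and $\theta+2\gamma<1$, the error is at least $\frac12\min\{k^{\theta+2\gamma}\sigma_{k+h},\ \sigma_{k+h-L}\}=\Omega(k^{\theta+\gamma}T_k)$.

Each of these exceeds $k^\theta T_k$. So a good track has $j_h\ge t_h$, and has $j_h\ge t_h+1$ if $h-1\le\gamma L$. More than $\gamma L$ values of $h$ satisfy the latter condition. A bad track falls short of these bounds by at most $2$. Therefore

$$|C|=\sum_hj_h\ge k+\gamma L-2b>k+s.$$

Hence $E_{k+s}(X)\ge k^\theta T_k(X)$ for all large $k$. ∎
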